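# S-MAPEL Revisited: A Short Proof of Global Convergence for Joint Power Control and Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—S-MAPEL is a polyblock algorithm introduced by Qian and Zhang for non-convex joint power control and scheduling. We give a short, self-contained proof of its global convergence for non-decreasing right-continuous utilities, arbitrary minimum rates, and arbitrary tie-breaking. Run with exact projections, the algorithm either stops at a global optimum or selects an infinite sequence of vertices whose accumulation points are all global optima. The original argument treats only one subsequence. Ours rests on one inequality between the depth of a vertex and its projection factor. The original proof also asserts that the best feasible value found tends to the optimum. We derive this under two conditions used tacitly there, and give two instances showing that the unconditional assertion is false.**

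***Index Terms*—Monotonic Optimization, Polyblock Algorithm, Global Convergence, Power Control, Scheduling.**

## I. INTRODUCTION

### A. Motivation and Related Work

Mutual interference makes the joint choice of transmit powers and time shares in a wireless network a non-convex problem. Qian and Zhang [1] cast it as a monotonic optimization (MO) problem and solve it with S-MAPEL, a variant of Tuy's polyblock algorithm [2]. The algorithm keeps a list of vertices whose boxes cover the feasible set. Each iteration shrinks the best vertex toward the point $-\mathbf 1$ by a factor $\lambda$, which gives its *projection*. The vertex is then replaced by *children*, each of which takes one coordinate from the projection. The main theorem of [1], Theorem 2 there, is that this process converges to a global optimum. Further applications of MO are collected in [3].

We know of two ways to prove such a theorem. The *branch argument* goes back to [2] and is used for MAPEL [4] and in [1]. It extracts an infinite line of descendants, which requires König's lemma. It then shows that this line converges, and deduces from the vanishing steps that $\lambda\to1$ along it. The conclusion concerns that one subsequence.

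The *packing argument* treats the whole sequence. The shortest version we know is that of Rashwan [6, Theorem 1], which generalizes a result of Tuy, Al-Khayyal and Thach [5]. Their algorithms split *every* vertex above the current projection, so the open cone above it is never visited again. If the gap between vertex and projection did not vanish, a bounded region would contain infinitely many disjoint cubes of equal size. S-MAPEL splits only the selected vertex, and the premise of this argument fails for it.

*Motivating Example:* Take one link with maximum signal-to-noise ratio $1/2$, utility $U(r)=r$, and no minimum rate. A vertex consists of two time shares followed by two signal-to-noise ratios. S-MAPEL selects the vertices of Table I in the order shown, though not consecutively (see Remark 2). The last vertex lies strictly above the projection of the third, so that cone is visited again.

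**TABLE I. FOUR VERTICES SELECTED IN THE MOTIVATING EXAMPLE**

| Vertex | $\lambda$ | Projection | Utility minus optimum |
|---|---|---|---|
| $(1,1,\frac12,\frac12)$ | $\frac34$ | $(\frac12,\frac12,\frac18,\frac18)$ | $\log_2\frac32$ |
| $(\frac12,1,\frac12,\frac12)$ | $\frac67$ | $(\frac27,\frac57,\frac27,\frac27)$ | $\frac12\log_2\frac32$ |
| $(\frac12,1,\frac27,\frac12)$ | $\frac67$ | $(\frac27,\frac57,\frac5{49},\frac27)$ | $\frac12\log_2\frac97$ |
| $(1,1,\frac18,\frac12)$ | $\frac34$ | $(\frac12,\frac12,-\frac5{32},\frac18)$ | $\log_2\frac98$ |

The first three rows are a vertex, its child and its grandchild. They illustrate the property that we use instead: $\lambda$ may fall over time, but it never falls from parent to child.

### B. Contributions

- We reduce convergence to one inequality. Passing from a vertex $\mathbf x$ to a child multiplies the volume of the box $[-\mathbf 1,\mathbf x]$ by exactly $\lambda(\mathbf x)$, and this volume never drops below $1$. A vertex $\mathbf x$ with $d$ ancestors therefore satisfies
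$$1\le(\text{initial volume})\cdot\lambda(\mathbf x)^d. \tag{1}$$
Each generation is finite, so $\lambda\to1$. No infinite branch is extracted, no invariant about removed cones is needed, and nothing is packed.

- The inequality applies to every selected vertex. It thus strengthens the subsequence conclusion of [1] to the whole sequence, for the same vertex updates.

- We examine the additional assertion, in the proof in [1], that the best feasible value found converges to the optimum. We prove it under the conditions used there and show that it can fail otherwise.

The covering step and the final passage to the limit in our proof are standard [2], [5], [6], and the idea of following parents and children comes from the branch argument. Monotonicity of the projection factor is also known (see, e.g., [7, Proposition 1]). What we have not seen before is its use to obtain (1). All steps are proved below.

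### C. Organization

Section II states the optimization problem. Section III describes S-MAPEL and states the convergence theorem. Section IV treats the best feasible solution, and Section V concludes. The proofs are in the Appendix, of which only Part A is needed for the theorem.

## II. SYSTEM FORMULATION

We use the model of [1]. There are $M$ links, with channel gains $G_{ij}\ge0$, noise powers $\sigma_i>0$, and power limits $P_i^{\max}$. Under a power vector $\mathbf p$, link $i$ has signal-to-interference-plus-noise ratio
$$\gamma_i(\mathbf p)=\frac{G_{ii}p_i}{\sigma_i+\sum_{j\ne i}G_{ji}p_j}.$$
Time is divided into slots $k=1,\dots,M+1$. The variable $\mathbf x=(\boldsymbol\delta,\mathbf z)\in\mathbb R_+^N$, with $N=(M+1)^2$, collects the time shares $\delta^k$ and the ratios $z_i^k$. We write $\preceq$ for the componentwise order and $\mathbf x^+$ for the componentwise positive part.

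The feasible set $\mathcal G$ consists of all $\mathbf x\succeq\mathbf 0$ with $\sum_k\delta^k\le1$ for which there are power vectors $\mathbf 0\preceq\mathbf p^k\preceq\mathbf P^{\max}$ satisfying $z_i^k\le\gamma_i(\mathbf p^k)$ for all $i,k$. The rate of link $i$ is
$$r_i(\mathbf x)=\sum_k\delta^k\log_2(1+z_i^k).$$

Each link has a minimum rate $r_i^{\min}\ge0$ and a non-decreasing, right-continuous utility $U_i:[0,\infty)\to[-\infty,\infty)$. Put $\hat U_i(r)=U_i(r)$ for $r\ge r_i^{\min}$ and $\hat U_i(r)=-\infty$ otherwise. The problem is
$$\text{maximize}\quad\Phi(\mathbf x)=\sum_{i=1}^M\hat U_i(r_i(\mathbf x))\qquad\text{subject to}\quad\mathbf x\in\mathcal G. \tag{$P_2$}$$

Let $\mathbf b$ be the vector with $\delta^k=1$ and $z_i^k=G_{ii}P_i^{\max}/\sigma_i$ for all $i,k$. The convergence proof uses only two properties of the model.

1. The set $\mathcal G\subseteq[\mathbf 0,\mathbf b]$ is nonempty, compact and *normal*, meaning that $\mathbf 0\preceq\mathbf x\preceq\mathbf g\in\mathcal G$ implies $\mathbf x\in\mathcal G$. Compactness holds because the powers range over a compact set on which each $\gamma_i$ is continuous.
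2. The function $\Phi$ is non-decreasing and upper semicontinuous on $\mathbb R_+^N$. Indeed, each $r_i$ is non-decreasing and continuous, and each $\hat U_i$ is non-decreasing and right-continuous.

In particular, $\Phi^*=\max_{\mathcal G}\Phi$ is attained. We allow $\Phi^*=-\infty$.

*Remark 1:* The $\alpha$-fair and sigmoidal utilities of [1] are all covered. No regularity assumption is stated in [1], but its proof uses continuity in its equation (18). Some assumption is needed even for an optimum to exist. In the two-link network of Appendix C, the achievable rates are those with $r_1+r_2\le1$. Take no minimum rates, $U_2(r)=r$, $U_1(0)=0$, and $U_1(r)=1$ for $r>0$. Then the supremum $2$ is not attained.

## III. THE S-MAPEL ALGORITHM

### A. Projection and Vertex Update

*Definition 1 (Projection):* For $\mathbf x\succeq\mathbf 0$, the *projection factor* and the *projection* are
$$\lambda(\mathbf x)=\max_{\mathbf g\in\mathcal G}\ \min_{1\le j\le N}\frac{1+g_j}{1+x_j},\qquad \boldsymbol\pi(\mathbf x)=\lambda(\mathbf x)(\mathbf x+\mathbf 1)-\mathbf 1. \tag{2}$$

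Thus $\lambda(\mathbf x)$ is the largest $\lambda$ for which $\lambda(\mathbf x+\mathbf 1)-\mathbf 1$ lies below a point of $\mathcal G$, which is the definition in [1]. By (2), the function $\lambda$ is positive and non-increasing. By normality, $\boldsymbol\pi(\mathbf x)^+\in\mathcal G$, and $\lambda(\mathbf x)<1$ whenever $\mathbf x\notin\mathcal G$.

*Definition 2 (Child):* For $1\le j\le N$, the $j$th *child* of $\mathbf x$ is obtained by replacing $x_j$ with $\pi_j(\mathbf x)$, that is, by multiplying $1+x_j$ by $\lambda(\mathbf x)$.

The children of a vertex outside $\mathcal G$ therefore lie below it.

**Algorithm 1: S-MAPEL [1]**

Start with $\mathcal T_1=\{\mathbf b\}$. For $n=1,2,\dots$:

1. Select any $\mathbf x_n\in\mathcal T_n$ that maximizes $\Phi$. Put $\lambda_n=\lambda(\mathbf x_n)$ and $\mathbf y_n=\boldsymbol\pi(\mathbf x_n)$.
2. If $\mathbf x_n\in\mathcal G$, stop.
3. Replace $\mathbf x_n$ by its nonnegative children. Keep one copy of any repeated vertex, and delete every vertex that lies below another. Call the result $\mathcal T_{n+1}$.

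For practical use, [1] also records the best feasible solution found and adds a tolerance test. These can end a run early but do not affect the vertices. We discuss them in Section IV.

### B. Global Convergence

*Theorem 1:* Let the utilities be non-decreasing and right-continuous. For any minimum rates and any tie-breaking, Algorithm 1 is well defined and has the following properties.

(a) At every iteration, $\Phi(\mathbf x_n)\ge\Phi^*$. If the algorithm stops, then $\mathbf x_n$ is a global optimal solution of $P_2$.

(b) If it does not stop, then $\lambda_n\to1$, $\mathbf x_n-\mathbf y_n\to\mathbf 0$, and $\Phi(\mathbf x_n)\downarrow\Phi^*$. Every accumulation point of $\{\mathbf x_n\}$, and hence of $\{\mathbf y_n\}$, is a global optimal solution of $P_2$.

Appendix A contains the proof. Both sequences are bounded, so (b) says that their distances to the set of optimal solutions tend to zero. This includes the conclusion of [1] that a subsequence converges to an optimum.

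*Remark 2:* In the Motivating Example, $\mathcal G=\{\boldsymbol\delta\succeq\mathbf 0:\delta^1+\delta^2\le1\}\times[0,\frac12]^2$, and Table I follows from (2). No vertex in the table lies below a sibling of itself or of an ancestor, so none is deleted. All four have utility above $\Phi^*$. By Theorem 1 they are all selected, in decreasing order of utility.

*Remark 3:* The proof is quantitative. For $0<\theta<1$, let $D=\lfloor\sum_j\ln(1+b_j)/\ln(1/\theta)\rfloor$. By (1), a selected vertex with $\lambda_n\le\theta$ has at most $D$ ancestors. Hence at most $1+N+\dots+N^D$ iterations have $\lambda_n\le\theta$. We do not claim that this bound is sharp.

## IV. THE CURRENT BEST FEASIBLE SOLUTION

The current best feasible solution of [1] starts at $\mathbf c_0=\mathbf 0$. If $\mathbf y_n\succeq\mathbf 0$, then $\mathbf c_n$ is the better of $\mathbf c_{n-1}$ and $\mathbf y_n$. Otherwise $\mathbf c_n=\mathbf c_{n-1}$. The tolerance test, with $\epsilon>0$, is
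$$(1+\epsilon)\Phi(\mathbf c_n)\ge\Phi(\mathbf x_n). \tag{3}$$

The proof in [1] ends by asserting that $\Phi(\mathbf c_n)\to\Phi^*$. Its equation (20) takes the projections along a subsequence to be nonnegative, and its equation (18) takes $\Phi$ to be continuous at their limit. Under these conditions the assertion follows from Theorem 1.

*Corollary 1:* Under the assumptions of Theorem 1, the following hold.

(a) Whenever (3) holds, $\mathbf c_n$ is $\epsilon$-optimal: $\mathbf c_n\in\mathcal G$ and $(1+\epsilon)\Phi(\mathbf c_n)\ge\Phi^*$.

(b) Suppose that Algorithm 1 does not stop, and that $\{\mathbf y_n\}$ has a convergent subsequence such that (C1) its terms are nonnegative and (C2) $\Phi$ is continuous at its limit. Then $\Phi(\mathbf c_n)\to\Phi^*$, and every accumulation point of $\{\mathbf c_n\}$ is optimal. If also $\Phi^*>0$, then (3) holds for all large $n$.

(c) If $\mathbf c_n$ is instead always the better of $\mathbf c_{n-1}$ and $\mathbf y_n^+$, then (b) holds without (C1).

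The proof is in Appendix B. The next result, proved in Appendix C, shows that the assertion does not hold unconditionally.

*Proposition 1:*

(a) There is a two-link instance with linear utilities, positive minimum rates and $\Phi^*=1$ in which every run is infinite and $\Phi(\mathbf c_n)=-\infty$ for all $n$, under either rule for $\mathbf c_n$.

(b) There is a three-link instance with continuous concave utilities, no minimum rates and $\Phi^*=2$ in which, for a suitable tie-breaking, the run is infinite and no $\mathbf y_n$ is nonnegative. The rule of [1] then gives $\Phi(\mathbf c_n)=0$ for all $n$.

Thus (C1) cannot be omitted from Corollary 1(b), nor (C2) from Corollary 1(c). The first instance reflects a known difficulty with isolated feasible points [6, Section 4.2], [8]. Theorem 1 applies to both instances.

## V. CONCLUSION

For non-decreasing right-continuous utilities, the global convergence of S-MAPEL follows from comparing a vertex with its own ancestors. Each ancestor reduced the volume by a factor no larger than the projection factor of the vertex, while the shift to $-\mathbf 1$ keeps the volume at least $1$. Deep vertices must therefore be nearly feasible. Convergence of the recorded best feasible value needs further conditions, one of which disappears if the positive part of each projection is recorded.

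## APPENDIX

### A. Proof of Theorem 1

*Step 1: Every $\mathbf g\in\mathcal G$ lies below a vertex of $\mathcal T_n$.* This holds for $\mathcal T_1=\{\mathbf b\}$. Suppose that $\mathbf g\preceq\mathbf x_n$. By (2), some $j$ satisfies $1+g_j\le\lambda_n(1+x_{n,j})$. The $j$th child of $\mathbf x_n$ then lies above $\mathbf g$, and in particular is nonnegative. Deleting a vertex that lies below another preserves the claim, which follows by induction.

Hence $\mathcal T_n\neq\emptyset$, and $\Phi(\mathbf x_n)\ge\Phi^*$ by monotonicity. This proves (a).

*Step 2: In an infinite run, $\lambda_n\to1$.* Let $V(\mathbf x)=\prod_j(1+x_j)$. Let $\mathbf b=\mathbf a_0\succeq\mathbf a_1\succeq\dots\succeq\mathbf a_{d_n}=\mathbf x_n$ be the chain of parents and children that produced $\mathbf x_n$. Definition 2 gives $V(\mathbf a_{t+1})=\lambda(\mathbf a_t)V(\mathbf a_t)$, and $\lambda(\mathbf a_t)\le\lambda_n$ because $\lambda$ is non-increasing. Therefore
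$$1\le V(\mathbf x_n)=V(\mathbf b)\prod_{t<d_n}\lambda(\mathbf a_t)\le V(\mathbf b)\,\lambda_n^{d_n}.$$
A selected vertex leaves the list and has at most $N$ children, so at most $N^d$ iterations have $d_n=d$. Thus $d_n\to\infty$, and $1>\lambda_n\ge V(\mathbf b)^{-1/d_n}\to1$.

*Step 3: Passing to the limit.* Since $\mathbf 0\preceq\mathbf x_n\preceq\mathbf b$, we get $\mathbf x_n-\mathbf y_n=(1-\lambda_n)(\mathbf x_n+\mathbf 1)\to\mathbf 0$. Any accumulation point $\bar{\mathbf x}$ of $\{\mathbf x_n\}$ is therefore one of $\{\mathbf y_n^+\}\subseteq\mathcal G$, so $\bar{\mathbf x}\in\mathcal G$. The values $\Phi(\mathbf x_n)$ are non-increasing, because children lie below their parents. Upper semicontinuity and Step 1 now give
$$\Phi^*\ge\Phi(\bar{\mathbf x})\ge\lim_n\Phi(\mathbf x_n)\ge\Phi^*.$$
This proves (b). ∎

### B. Proof of Corollary 1

Under either rule, $\mathbf c_n\in\mathcal G$ and $\Phi(\mathbf c_n)$ is non-decreasing. Part (a) follows from Theorem 1(a).

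For (b), the limit $\bar{\mathbf x}$ of the subsequence is optimal by Theorem 1(b). Along the subsequence,
$$\Phi^*\ge\Phi(\mathbf c_n)\ge\Phi(\mathbf y_n^+)\to\Phi(\bar{\mathbf x})=\Phi^*. \tag{4}$$
Hence $\Phi(\mathbf c_n)\to\Phi^*$. The accumulation points of $\{\mathbf c_n\}$ are optimal because $\mathcal G$ is closed and $\Phi$ is upper semicontinuous. If $\Phi^*>0$, the left side of (3) minus the right side tends to $\epsilon\Phi^*>0$.

Condition (C1) was used only for the second inequality in (4), which always holds under the rule in (c). ∎

### C. Proof of Proposition 1

*(a)* Take $M=2$, $G_{ii}=\sigma_i=P_i^{\max}=1$, and $G_{12}=G_{21}=2$. Since $p_i^2\le p_i$ and $p_1+p_2\le1+p_1p_2$,
$$(1+\gamma_1)(1+\gamma_2)-1=\frac{p_1+p_2+2p_1^2+2p_2^2+p_1p_2}{1+2p_1+2p_2+4p_1p_2}\le1.$$
Thus $r_1+r_2\le1$ on $\mathcal G$. Time sharing achieves every pair $(t,1-t)$ with $0\le t\le1$. Let $U_i(r)=r$ and $\mathbf r^{\min}=(t,1-t)$. Then $\Phi^*=1$, and $\Phi(\mathbf g)=-\infty$ for every $\mathbf g\in\mathcal G$ with $r_1(\mathbf g)\ne t$.

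Starting from $\mathbf b$ and repeatedly taking nonnegative children produces a countable set, which does not depend on $t$. Choose $t\in(0,1)$ different from $r_1(\mathbf x)$ and $r_1(\boldsymbol\pi(\mathbf x)^+)$ for every $\mathbf x$ in this set. No selected vertex is then optimal, so every run is infinite by Theorem 1(a). Moreover, $\Phi(\mathbf 0)=\Phi(\mathbf y_n^+)=-\infty$ for all $n$.

*(b)* Take $M=3$, $G_{ii}=\sigma_i=1$, $G_{21}=G_{31}=4$, all other gains zero, and $\mathbf P^{\max}=(3,1,\frac12)$. Then
$$\boldsymbol\gamma(\mathbf p)=\Big(\frac{p_1}{1+4p_2+4p_3},\ p_2,\ p_3\Big).$$
Let $U_1(r)=\min\{r,2\}$, $U_2=U_3=0$, and $\mathbf r^{\min}=\mathbf 0$.

Let $\mathcal F$ be the face of $[\mathbf 0,\mathbf b]$ on which $\delta^1=1$ and $z_1^1=3$. On $\mathcal F$, the function $\Phi$ takes its largest possible value $2$. The face meets $\mathcal G$, so $\Phi^*=2$, and by Step 1 of Appendix A the list always has a vertex in $\mathcal F$. We select only such vertices. Listed vertices outside $\mathcal F$ cannot lie above them and may be ignored.

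Write $\mathbf x=(\mathbf u,\mathbf w)$, where $\mathbf u=(z_1^1,z_2^1,z_3^1)$ and $\mathbf w$ holds the other coordinates. The set $\mathcal G$ is a product for this splitting. Hence
$$\lambda(\mathbf u,\mathbf w)=\min\{\lambda_A(\mathbf u),\lambda_B(\mathbf w)\},$$
where $\lambda_A$ and $\lambda_B$ are given by (2) for the two factors.

For $0<s\le1$, say that $\mathbf u$ has *type $s$* if it equals $(3,s,s/2)$ or $(3,s/2,s)$. For such $\mathbf u$,
$$\lambda_A(\mathbf u)=\mu:=\frac{4+s}{4+4s},\qquad \mu(1+s)-1=\frac s4,\qquad \mu\Big(1+\frac s2\Big)-1<0. \tag{5}$$
The last two relations are direct. For the first, take $\mathbf u=(3,s,s/2)$. The powers $(3,s/4,0)$ attain $\mu$. A larger value would require both $p_2>s/4$ and $\gamma_1>3/(1+s)$, which is impossible. The other case is the same with links 2 and 3 exchanged.

We break ties in phases. Each phase starts with the listed vertices in $\mathcal F$ forming a set $\{\mathbf u\}\times\mathcal W$, where $\mathbf u$ has some type $s$. Initially this holds with $s=1$.

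- *Case 1: some $\mathbf w\in\mathcal W$ has $\lambda_B(\mathbf w)\le\mu$.* Select vertices in $\mathcal F$ with second part $\mathbf w$ until none remains. The first is $(\mathbf u,\mathbf w)$. All have the form $(\mathbf u',\mathbf w)$ with $\mathbf u'\preceq\mathbf u$, so all have factor $\lambda_B(\mathbf w)$. A child $(\mathbf u',\mathbf w')\in\mathcal F$ with $\mathbf w'\ne\mathbf w$ lies below the child $(\mathbf u,\mathbf w')$ of the first vertex. That child, or a vertex above it with first part $\mathbf u$, stays listed for the rest of the phase. Hence all vertices left in $\mathcal F$ at the end have first part $\mathbf u$.

- *Case 2: every $\mathbf w\in\mathcal W$ has $\lambda_B(\mathbf w)>\mu$.* Select vertices in $\mathcal F$ with first part $\mathbf u$ until none remains. All have factor $\mu$. By (5), the only change to $\mathbf u$ that gives a child in $\mathcal F$ replaces $s$ by $s/4$. Hence all vertices left in $\mathcal F$ at the end have the same first part, of type $s/2$.

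Within a phase the factor is constant and less than $1$. The algorithm therefore does not stop, and the phase is finite by Theorem 1(b). The phases thus define an infinite run. Every vertex selected in a phase has first part below $\mathbf u$ and factor at most $\mu$, so by (5) its projection has a negative coordinate. Consequently $\mathbf c_n=\mathbf 0$ and $\Phi(\mathbf c_n)=0$ for all $n$. ∎

## REFERENCES

[1] L. P. Qian and Y. J. Zhang, "S-MAPEL: Monotonic Optimization for Non-convex Joint Power Control and Scheduling Problems," *IEEE Trans. Wireless Commun.*, vol. 9, no. 5, 2010.

[2] H. Tuy, "Monotonic Optimization: Problems and Solution Approaches," *SIAM J. Optim.*, vol. 11, no. 2, pp. 464–494, 2000.

[3] Y. J. Zhang, L. Qian, and J. Huang, "Monotonic Optimization in Communication and Networking Systems," *Foundations and Trends in Networking*, vol. 7, no. 1, pp. 1–75, 2013.

[4] L. P. Qian, Y. J. Zhang, and J. Huang, "MAPEL: Achieving Global Optimality for a Non-convex Wireless Power Control Problem," *IEEE Trans. Wireless Commun.*, vol. 8, no. 3, pp. 1553–1563, 2009.

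[5] H. Tuy, F. Al-Khayyal, and P. T. Thach, "Monotonic Optimization: Branch and Cut Methods," in *Essays and Surveys in Global Optimization*, Springer, 2005, pp. 39–78.

[6] A. Rashwan, "Refined Outer-Approximation Algorithms for Monotonic Optimisation," arXiv:2608.13694, 2026.

[7] A. Rashwan, K. Briggs, C. Budd, and L. Kreusser, "Monotone Optimisation with Learned Projections," arXiv:2601.20983, 2026.

[8] B. Matthiesen and E. A. Jorswieck, "Efficient Global Optimal Resource Allocation in Non-Orthogonal Interference Networks," arXiv:1812.07253, 2018.
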